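# Exact Trajectory-Independent Existence Conditions for Hybrid Systems with Continuous-time Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid system driven by a prescribed continuous-time input may be unable either to jump or to flow. The known conditions that exclude this without referring to a trajectory are only sufficient. We give necessary and sufficient conditions, assuming that the flow set and the input set are closed and that the flow map is outer semicontinuous, locally bounded and convex-valued. The conditions are Hamiltonian inequalities for polynomial test functions. They apply to one measurable input or to all of them, and to any set of initial states. When the input set is compact, either all inputs admit flow from a given state for a common positive time, or only a meagre set of inputs admits any flow. When the jump set is closed, we obtain exact tangent cone conditions for relatively open sets of initial states and, under linear growth, an exact completeness criterion. Càdlàg inputs are treated under a local connectedness assumption on the input set.

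## 1 Introduction

Noise and disturbances usually reach a hybrid model as functions of ordinary time. In event-triggered control with noisy measurements, for instance, they enter the inequalities that decide between flow and jump [6]. Before a property of all solutions is proved, one needs to know that solutions exist and do not stop prematurely. For autonomous hybrid inclusions this is treated in [2], and for inputs defined on hybrid time domains in [3–5].

Heemels, Postoyan, Bernard, Scheres and Sanfelice [1] study inputs prescribed in continuous time. They distinguish e-solutions, which satisfy the flow constraint at every interior time of a flow interval, from ae-solutions, which satisfy it almost everywhere. Their existence results are of two kinds.

1. The main result [1, Proposition 3.1] is exact but trajectory-dependent: its condition asks for a solution of the constrained differential inclusion.
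2. The trajectory-independent results [1, Propositions 5.1–5.4] are sufficient only. The first three need continuity of the input components that enter the flow set. The fourth allows measurable inputs, provided that a whole ball around the initial state satisfies the flow constraint for every input value.

The classical viability theorems [7,8] do not close this gap, because their constraint sets are fixed or vary absolutely continuously in time. Later work that we know of concerns continuous inputs with single-valued dynamics [9], or sufficient conditions for autonomous systems on manifolds [10].

We give conditions that are both exact and trajectory-independent. We use the regularity of the flow map under which all the results in item 2 were proved.

- Theorem 3.1 replaces both parts of [1, Proposition 3.1], for both solution concepts. In the case of all inputs, its condition involves neither trajectories nor input signals. For compact input sets, it also shows that the two concepts give the same answer in that case, with a flow time that is uniform in the input.
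- For closed jump sets, Theorem 3.6 gives an exact tangent cone condition on relatively open sets of initial states. Theorem 3.7 characterizes when finite escape is the only way in which a maximal solution can be incomplete.
- Theorems 4.1 and 4.2 give exact conditions for càdlàg inputs, when the input set is locally path-connected in the sense of Assumption 4.1.

Some of the tools are borrowed. The duality between trajectories and smooth test functions goes back to Vinter [11]; see also the polynomial formulation of Henrion and Korda [12]. Lemma 3.2 adapts it to constraints driven by a measurable input, using the superposition principle [13]. Tangency for every input value is the discriminating domain condition of differential games [14]. The main additional steps are a category argument that makes existence uniform over inputs, and the elimination of the input signal from the dual inequality.

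**Notation.** The closed ball with centre $x$ and radius $r$ is $\mathbb B(x,r)$, and $T_K(x)$ is the Bouligand tangent cone to $K$ at $x$. The projection of $S\subseteq\mathbb R^n\times\mathbb R^m$ onto $\mathbb R^n$ is $\Pi(S)$. We set $\max\emptyset=-\infty$ and $\operatorname{dist}(x,\emptyset)=\infty$. For a nonempty compact $\Omega\subset\mathbb R^m$, $\mathcal X_\epsilon(\Omega)$ is the complete metric space of classes of measurable maps $[0,\epsilon]\to\Omega$, with the $L^1$ distance. A set is meagre if it is a countable union of nowhere dense sets.

## 2 Solution concepts

### 2.1 Class of systems and preliminaries

Consider the system $\mathcal H=(C,F,D,G,W)$ given by

$$
\begin{cases}\dot x\in F(x,w), & (x,w)\in C,\\ x^+\in G(x,w), & (x,w)\in D,\end{cases}
$$

where $\emptyset\ne W\subseteq\mathbb R^m$ and $C,D\subseteq\mathbb R^n\times W$. As usual, $G$ has nonempty values on $D$.

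**Standing Assumption.** The sets $C$ and $W$ are closed. Relative to $C$, the map $F$ is outer semicontinuous and locally bounded, with nonempty convex values.

This combines Standing Assumption 1 and Assumption 5.1 of [1]. We write $\mathcal L_W$ for the Lebesgue measurable, locally essentially bounded maps $\mathbb R_{\ge0}\to W$. For nonempty $\Omega\subseteq W$, put

$$
C_\Omega=\{x:\{x\}\times\Omega\subseteq C\},\qquad D_W=\{x:\{x\}\times W\subseteq D\},
$$

and write $C_\omega=C_{\{\omega\}}$. Each $C_\Omega$ is closed, and $D_W$ is closed if $D$ is.

We use the following two published results.

**Viability theorem** [2, Lemma 5.26]. Let $K$ be closed. Let $\Phi$ be outer semicontinuous and locally bounded relative to $K$, with nonempty convex values on $K$. If $\dot z\in\Phi(z)$ has a $K$-valued solution from $\xi$ on an interval of positive length, then $\Phi(\xi)\cap T_K(\xi)\neq\emptyset$. Conversely, such a solution exists if $\xi\in K$ and $\Phi(x)\cap T_K(x)\ne\emptyset$ for all $x\in K$ near $\xi$.

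**Superposition principle** [13, Lemma 8.1.2 and Theorem 8.2.1]. Let $(\mu_t)$ be a Borel family of probability measures on $\mathbb R^n$ and let $b$ be a bounded Borel vector field. Suppose that $\partial_t\mu_t+\operatorname{div}(b\mu_t)=0$ in distributions on $(0,\epsilon)\times\mathbb R^n$. Then there is a probability measure on continuous curves $z:[0,\epsilon]\to\mathbb R^n$, concentrated on absolutely continuous solutions of $\dot z=b(t,z)$, under which $z(t)$ has law $\mu_t$ for almost every $t$.

### 2.2 Definitions

Hybrid time domains and hybrid arcs are as in [2]. The next definition is from [1].

**Definition 2.1.** Let $w\in\mathcal L_W$, let $\phi$ be a hybrid arc, and put $I^j=\{t:(t,j)\in\operatorname{dom}\phi\}$. Then $\phi$ is an *ae-solution* if:

- for each $j$ and almost all $t\in I^j$, we have $(\phi(t,j),w(t))\in C$ and $\dot\phi(t,j)\in F(\phi(t,j),w(t))$;
- whenever $(t,j),(t,j+1)\in\operatorname{dom}\phi$, we have $(\phi(t,j),w(t))\in D$ and $\phi(t,j+1)\in G(\phi(t,j),w(t))$.

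It is an *e-solution* if also $(\phi(t,j),w(t))\in C$ for all $j$ and all $t\in\operatorname{int}I^j$.

A solution is *nontrivial* if its domain has more than one point, *complete* if its domain is unbounded, and *maximal* if it has no proper extension of the same kind for the same input. It *escapes in finite time* if it has a last interval $I^J=[t_J,T)$ with $T<\infty$, and $|\phi(t,J)|\to\infty$ as $t\uparrow T$.

A *flow* for $w$ from $\xi$ on $[0,\epsilon]$, where $\epsilon>0$, is an absolutely continuous $z$ with $z(0)=\xi$ such that $(z(t),w(t))\in C$ and $\dot z(t)\in F(z(t),w(t))$ almost everywhere. It is an *e-flow* if $(z(t),w(t))\in C$ for all $t\in(0,\epsilon)$. In particular, every $C_W$-valued flow is an e-flow. The conditions VC-ae$(\xi,w)$ and VC-e$(\xi,w)$ of [1] say that a flow, respectively an e-flow, exists.

A nontrivial solution begins with a jump or a flow, and changing $w(0)$ does not affect flows. This gives the following form of [1, Proposition 3.1], valid for either concept with the corresponding VC.

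- **(E1)** A nontrivial solution from $\xi$ for $w$ exists if and only if $(\xi,w(0))\in D$ or VC$(\xi,w)$ holds.
- **(E2)** One exists for every $w\in\mathcal L_W$ if and only if $\xi\in D_W$ or VC$(\xi,w)$ holds for every $w\in\mathcal L_W$.

## 3 Existence and completeness of solutions

We first define the conditions that replace VC-e and VC-ae. Fix $\xi\in\mathbb R^n$ and put $B=\mathbb B(\xi,1)$. Let $\mathcal P_\epsilon$ be the space of real polynomials $V(t,x)$ with $V(\epsilon,\cdot)\equiv0$, and write

$$
\dot V(t,x,f)=\partial_tV(t,x)+\langle\nabla_xV(t,x),f\rangle .
$$

For a compact $\mathcal K\subseteq[0,\epsilon]\times\mathbb R^n$, define the Hamiltonian

$$
h_V(t,\omega)=\max\{\dot V(t,x,f):(t,x)\in\mathcal K,\ (x,\omega)\in C,\ f\in F(x,\omega)\},
$$

and consider the inequality

$$
J_V(w):=V(0,\xi)+\int_0^\epsilon h_V(t,w(t))\,dt\ \ge\ 0\qquad\text{for all }V\in\mathcal P_\epsilon. \tag{1}
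$$

Given $w\in\mathcal L_W$, choose a compact $\Omega\subseteq W$ containing $w(t)$ for almost all $t\in[0,1]$, and a bound $M$ for $F$ on $C\cap(B\times\Omega)$. Any such choices will do.

**HC-ae$(\xi,w)$:** For some $\epsilon\in(0,1]$, (1) holds with $\mathcal K=[0,\epsilon]\times B$.

**HC-e$(\xi,w)$:** For some $\epsilon\in(0,1]$, (1) holds with

$$
\mathcal K=\{(t,x)\in[0,\epsilon]\times B:\ \operatorname{dist}(x,C_{w(s)})\le M|t-s|\ \text{ for all }s\in(0,\epsilon)\}. \tag{2}
$$

The set (2) is a bounded intersection of closed sets, so it is compact for every $w$.

The third condition contains no input signal. Let $\Omega\subseteq W$ be nonempty and compact, and let $K\subseteq C_\Omega$ be closed. An *$\epsilon$-obstruction* is a polynomial $V\in\mathcal P_\epsilon$ with $V(0,\xi)<0$ such that

$$
\forall t\in[0,\epsilon]\ \ \exists\omega\in\Omega\ \ \forall x\in K\cap B\ \ \forall f\in F(x,\omega):\qquad \dot V(t,x,f)<0. \tag{3}
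$$

**HC$(\xi;\Omega,K)$:** For some $\epsilon\in(0,1]$ there is no $\epsilon$-obstruction.

### 3.1 Existence of nontrivial solutions

The following is our main result.

**Theorem 3.1.** *Let $\mathcal H$ satisfy the Standing Assumption.*

*(i)* **[one initial state, one input]** *A nontrivial e-solution from $\xi$ for $w\in\mathcal L_W$ exists if and only if $(\xi,w(0))\in D$ or HC-e$(\xi,w)$ holds. The same is true for ae-solutions with HC-ae$(\xi,w)$.*

*(ii)* **[any set of initial states, all inputs]** *Let $\Xi_0\subseteq\mathbb R^n$. Nontrivial e-solutions exist for all $\xi\in\Xi_0$ and $w\in\mathcal L_W$ if and only if HC$(\xi;\Omega,C_W)$ holds for all $\xi\in\Xi_0\setminus D_W$ and all nonempty compact $\Omega\subseteq W$. The same is true for ae-solutions with HC$(\xi;\Omega,C_\Omega)$.*

*(iii)* **[compact input set]** *Let $W$ be compact and $\xi\in\mathbb R^n$. If HC$(\xi;W,C_W)$ holds, there is $\epsilon>0$ such that every $w\in\mathcal L_W$ has a $C_W$-valued flow from $\xi$ on $[0,\epsilon]$. If it fails, the inputs satisfying VC-ae$(\xi,w)$ form a meagre subset of $\mathcal X_1(W)$. In particular, both conditions in (ii) reduce to HC$(\xi;W,C_W)$ for all $\xi\in\Xi_0\setminus D_W$.*

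The proof rests on three lemmas. In each of them, $\Omega\subseteq W$ is nonempty and compact.

**Lemma 3.2.** *Let $\mathcal K\subseteq[0,\epsilon]\times\mathbb R^n$ be compact. An input $w\in\mathcal X_\epsilon(\Omega)$ has a flow from $\xi$ on $[0,\epsilon]$ with graph in $\mathcal K$ if and only if (1) holds. The set of such inputs is closed in $\mathcal X_\epsilon(\Omega)$.*

*Proof.* By the Standing Assumption, the set

$$
Z=\{(t,\omega,x,f):(t,x)\in\mathcal K,\ \omega\in\Omega,\ (x,\omega)\in C,\ f\in F(x,\omega)\}
$$

is compact. Hence $h_V$ is upper semicontinuous and bounded above on $[0,\epsilon]\times\Omega$. Fatou's lemma, applied along almost everywhere convergent subsequences, shows that $J_V$ is upper semicontinuous on $\mathcal X_\epsilon(\Omega)$. The second assertion therefore follows from the first.

If $z$ is a flow with graph in $\mathcal K$, then

$$
0=V(\epsilon,z(\epsilon))=V(0,\xi)+\int_0^\epsilon\dot V(t,z(t),\dot z(t))\,dt\le J_V(w).
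$$

Conversely, assume (1) and take a Borel representative of $w$.

*Step 1: construction of a measure.* Let $\gamma$ be the image of Lebesgue measure on $[0,\epsilon]$ under $t\mapsto(t,w(t))$. Let $\mathcal N$ be the set of nonnegative Borel measures on $Z$ with $(t,\omega)$-marginal $\gamma$. This set is convex and weak\* compact. Put

$$
\Lambda(V,\nu)=V(0,\xi)+\int\dot V\,d\nu .
$$

Fix $V\in\mathcal P_\epsilon$. By (1), $h_V(t,w(t))$ is finite almost everywhere. So the Borel set

$$
\{(t,x,f):(t,w(t),x,f)\in Z,\ \dot V(t,x,f)=h_V(t,w(t))\}
$$

has a nonempty section for almost every $t$. It has a Lebesgue measurable selection $(x(t),f(t))$ by the Jankov–von Neumann theorem [15, Theorem 18.1]. The image $\nu_V$ of Lebesgue measure under $t\mapsto(t,w(t),x(t),f(t))$ belongs to $\mathcal N$, and $\Lambda(V,\nu_V)=J_V(w)\ge0$.

Now let $V_1,\dots,V_k\in\mathcal P_\epsilon$. The set $\{(\Lambda(V_i,\nu))_{i\le k}:\nu\in\mathcal N\}$ is nonempty, compact and convex. If it missed the origin, strict separation would give a linear combination $V$ of the $V_i$ with $\Lambda(V,\nu)<0$ for all $\nu\in\mathcal N$. This is false for $\nu=\nu_V$. By the finite intersection property, there is thus $\nu\in\mathcal N$ with

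$$
\Lambda(V,\nu)=0\qquad\text{for all }V\in\mathcal P_\epsilon. \tag{4}
$$

*Step 2: extraction of a flow.* Disintegrate the $(t,x)$-marginal of $\nu$ as $\mu=dt\otimes\mu_t$, with probability measures $\mu_t$. Let $b(t,x)$ be a bounded Borel version of the conditional mean of $f$ given $(t,x)$. We have $\omega=w(t)$ for $\nu$-almost every point, and $F$ has compact convex values on $C$. Therefore

$$
(t,w(t),x,b(t,x))\in Z\qquad\text{for $\mu$-almost every }(t,x). \tag{5}
$$

Let $\varphi\in C_c^\infty((0,\epsilon)\times\mathbb R^n)$. Choose polynomials $p_k\to\varphi$ in $C^1$ on a compact box $[0,\epsilon]\times Q$ containing $\mathcal K$ and $(0,\xi)$. Apply (4) to $p_k(t,x)-p_k(\epsilon,x)$ and pass to the limit. This gives

$$
\int(\partial_t\varphi+\langle\nabla_x\varphi,b\rangle)\,d\mu=0 .
$$

Let $\eta$ be the measure on curves supplied by the superposition principle. By (5) and Fubini's theorem, $\eta$-almost every $z$ satisfies $(t,w(t),z(t),\dot z(t))\in Z$ for almost every $t$. Such a curve is a flow from $z(0)$, and its graph lies in $\mathcal K$ because $\mathcal K$ is closed.

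Finally, take $V=(\epsilon-t)|x-\xi|^2$ in (4). Then

$$
0=\int\!\!\int_0^\epsilon\frac{d}{dt}V(t,z(t))\,dt\,d\eta(z)=-\epsilon\int|z(0)-\xi|^2\,d\eta(z),
$$

so $\eta$-almost every curve starts at $\xi$. ∎

The next lemma removes the input signal.

**Lemma 3.3.** *Let $K\subseteq C_\Omega$ be closed and $\epsilon\in(0,1]$. The following are equivalent.*

*(a) There is no $\epsilon$-obstruction.*

*(b) Every $w\in\mathcal X_\epsilon(\Omega)$ has a $(K\cap B)$-valued flow from $\xi$ on $[0,\epsilon]$.*

*(c) Every piecewise constant $w\in\mathcal X_\epsilon(\Omega)$ has such a flow.*

*Proof.* Take $\mathcal K=[0,\epsilon]\times(K\cap B)$. Then (3) says that for each $t$ some $\omega\in\Omega$ satisfies $h_V(t,\omega)<0$. Clearly (b) implies (c).

Suppose that $V$ is an $\epsilon$-obstruction. The relatively open sets $\{t:h_V(t,\omega)<0\}$, $\omega\in\Omega$, cover $[0,\epsilon]$. Each interval of a sufficiently fine partition lies in one of them. Hence some piecewise constant $w$ satisfies $h_V(t,w(t))<0$ for all $t$. Then $J_V(w)<0$, and (c) fails by Lemma 3.2. Thus (c) implies (a).

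Suppose that (b) fails. Lemma 3.2 gives $w$ and $V$ with $J_V(w)<0$. The function $g(t)=\inf_{\omega\in\Omega}h_V(t,\omega)$ is upper semicontinuous and bounded above, and $V(0,\xi)+\int_0^\epsilon g<0$. Such a function is a decreasing limit of continuous functions. By monotone convergence and the Weierstrass theorem, there is a polynomial $q$ with

$$
q>g\ \text{ on }[0,\epsilon],\qquad V(0,\xi)+\int_0^\epsilon q<0 .
$$

Set $\widetilde V(t,x)=V(t,x)+\int_t^\epsilon q$. Then $\widetilde V\in\mathcal P_\epsilon$, $\widetilde V(0,\xi)<0$, and $\inf_\omega h_{\widetilde V}(t,\omega)=g(t)-q(t)<0$ for all $t$. So $\widetilde V$ is an $\epsilon$-obstruction, and (a) fails. ∎

In (E2), the duration of the flow may depend on the input, and the flow need not remain in $C_\Omega$. The next lemma shows that neither freedom helps when all inputs must be served.

**Lemma 3.4.** *(a) Let $K\subseteq C_\Omega$ be closed. If HC$(\xi;\Omega,K)$ fails, the inputs that have a $K$-valued flow from $\xi$ form a meagre subset of $\mathcal X_1(\Omega)$.*

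*(b) If HC$(\xi;\Omega,C_\Omega)$ fails, the inputs that have any flow from $\xi$ form a meagre subset of $\mathcal X_1(\Omega)$.*

*Proof.* (a) Let $A_k\subseteq\mathcal X_1(\Omega)$ consist of the inputs with a $(K\cap B)$-valued flow from $\xi$ on $[0,1/k]$. These sets are closed by Lemma 3.2, and their union is the set in question. If the union is not meagre, some $A_k$ contains an open ball, say with centre $w_0$ and radius $r$.

Choose $\epsilon\in(0,1/k]$ with $\epsilon\operatorname{diam}\Omega<r$. Every $w\in\mathcal X_\epsilon(\Omega)$, continued by $w_0$ on $(\epsilon,1]$, belongs to this ball. So Lemma 3.3(b) holds, and HC$(\xi;\Omega,K)$ follows.

(b) Let $\{\omega_i\}$ be a countable dense subset of $\Omega$. For a nondegenerate interval $I\subseteq[0,1]$ with rational endpoints, an index $i$ and an integer $l\ge1$, consider

$$
\{w\in\mathcal X_1(\Omega):|w(t)-\omega_i|\ge1/l\ \text{ for almost all }t\in I\}.
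$$

This set is closed. It has empty interior, since one can set $w=\omega_i$ on an arbitrarily short subinterval of $I$.

Let $w$ lie outside the meagre union of these sets, and let $z$ be a flow for $w$ on $[0,\epsilon]$ with $\epsilon\le1$. Given $(t,\omega)\in[0,\epsilon]\times\Omega$, we can choose times $t_k\to t$ in $[0,\epsilon]$ with $w(t_k)\to\omega$, avoiding any prescribed null set. In particular, we can require $(z(t_k),w(t_k))\in C$. Closedness gives $(z(t),\omega)\in C$. Thus $z$ is $C_\Omega$-valued, and (a) applies. ∎

*Proof of Theorem 3.1.* (i) Every flow from $\xi$ is $B$-valued once its interval is shortened. The ae-statement therefore follows from (E1) and Lemma 3.2.

A $B$-valued e-flow $z$ on $[0,\epsilon]$, $\epsilon\le1$, is $M$-Lipschitz and satisfies $z(s)\in C_{w(s)}$ for all $s\in(0,\epsilon)$. Hence its graph lies in (2). Conversely, a flow with graph in (2) is an e-flow, as one sees by taking $s=t$. Lemma 3.2 and (E1) give the e-statement.

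(ii) By (E2), it suffices to fix $\xi\notin D_W$ and characterize when every input has an e-flow, respectively a flow. Each $w\in\mathcal L_W$ agrees almost everywhere on $[0,1]$ with a map into a compact $\Omega\subseteq W$. So both conditions are sufficient by Lemma 3.3. The ae-condition is necessary by Lemma 3.4(b) and Baire's theorem.

Now suppose that every input has an e-flow from $\xi$. Let $\Omega\subseteq W$ be nonempty and compact, and let $w\in\mathcal X_1(\Omega)$. Extend a representative of $w$ by a constant to $\mathbb R_{\ge0}$. Redefine it at countably many distinct times so that its graph over $[0,1]$ is dense in $[0,1]\times W$. The new input lies in $\mathcal L_W$, so it has an e-flow $z$ on some $[0,\epsilon]$ with $\epsilon\le1$.

By density of the graph, continuity of $z$ and closedness of $C$, the flow $z$ is $C_W$-valued. It is also a flow for the original $w$. Lemma 3.4(a) and Baire's theorem now give HC$(\xi;\Omega,C_W)$.

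(iii) The first two claims are Lemmas 3.3 and 3.4(b) with $\Omega=W$. Either condition in (ii) includes HC$(\xi;W,C_W)$. Conversely, that condition gives e-flows for all inputs, which proves the last claim. ∎

**Remark 3.1.** Convexity cannot be dropped. For $n=1$, $C=\{0\}\times W$ and $F\equiv\{-1,1\}$, there is no flow. Yet HC-ae$(0,w)$ holds, because $h_V(t,\omega)\ge\partial_tV(t,0)$.

### 3.2 Tangent cone conditions

The conditions of Theorem 3.1 range over all polynomials, so they are not finite tests. On relatively open sets of initial states they can be replaced by a pointwise geometric condition.

**Lemma 3.5.** *Let $\Omega\subseteq W$ be nonempty and compact, and let $K\subseteq C_\Omega$ be closed.*

*(a) HC$(\xi;\Omega,K)$ implies that $\xi\in K$ and $F(\xi,\omega)\cap T_K(\xi)\neq\emptyset$ for all $\omega\in\Omega$.*

*(b) HC$(\xi;\Omega,K)$ holds if $\xi\in K$ and, for some $r>0$, $F(x,\omega)\cap T_K(x)\ne\emptyset$ for all $x\in K\cap\mathbb B(\xi,r)$ and $\omega\in\Omega$.*

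*Proof.* For (a), apply Lemma 3.3 to constant inputs and use the viability theorem.

For (b), assume $r\le1$, let $M\ge1$ bound $F$ on $C\cap(B\times\Omega)$, and put $\epsilon=r/(2M)$. For a constant input, the viability theorem gives a $K$-valued flow from every point of $K$ interior to $\mathbb B(\xi,r)$. Inside this ball the flow is $M$-Lipschitz. Since $K$ is closed, it can be continued as long as it has not reached the boundary of the ball.

By concatenation, every piecewise constant input has a flow from $\xi$ on $[0,\epsilon]$ with values in $K\cap\mathbb B(\xi,r/2)$. Lemma 3.3 concludes the proof. ∎

**Theorem 3.6.** *Let $D$ be closed, and let $\Xi_0\subseteq\mathbb R^n$ be such that $\Xi_0\cap C_W$ is relatively open in $C_W$. Nontrivial e-solutions exist for all $\xi\in\Xi_0$ and $w\in\mathcal L_W$ if and only if*

$$
\xi\in C_W\quad\text{and}\quad F(\xi,\omega)\cap T_{C_W}(\xi)\ne\emptyset\qquad\text{for all }\xi\in\Xi_0\setminus D_W,\ \omega\in W. \tag{6}
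$$

*The same equivalence holds for ae-solutions if, in addition, $W$ is compact or $\Pi(C)\subseteq\Xi_0$.*

*Proof.* For e-solutions, necessity follows from Theorem 3.1(ii) and Lemma 3.5(a). Conversely, under (6) the set $\Xi_0\setminus D_W=(\Xi_0\cap C_W)\setminus D_W$ is relatively open in $C_W$. Lemma 3.5(b) and Theorem 3.1(ii) then give e-solutions, which are also ae-solutions.

It remains to prove necessity for ae-solutions. For compact $W$, use Theorem 3.1(iii). Suppose instead that $\Pi(C)\subseteq\Xi_0$. Theorem 3.1(ii) and Lemma 3.5(a), with $\Omega=\{\omega\}$, give

$$
\xi\in C_\omega\quad\text{and}\quad F(\xi,\omega)\cap T_{C_\omega}(\xi)\ne\emptyset\qquad\text{for all }\xi\in\Xi_0\setminus D_W,\ \omega\in W .
$$

It follows that $C_\omega\setminus D_W\subseteq\Xi_0\setminus D_W\subseteq C_W\subseteq C_\omega$. So $C_\omega$ and $C_W$ agree outside the closed set $D_W$ and have the same tangent cones there. This gives (6). ∎

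The hypothesis of [1, Proposition 5.4] is $\xi\in\operatorname{int}C_W$. That result is therefore the case of Lemma 3.5(b) in which $K=C_W$ and all the tangent cones equal $\mathbb R^n$.

### 3.3 Properties of maximal solutions

Put $X=\Pi(C\cup D)$. The next result gives an exact counterpart, in terms of the data, of the sufficient condition in [1, Proposition 3.3(ii)].

**Theorem 3.7.** *Let $D$ be closed. For either solution concept, the following are equivalent.*

*(a) For every $w\in\mathcal L_W$, every maximal solution starting in $X$ is complete or escapes in finite time.*

*(b) Condition (6) holds with $\Xi_0=X$, and $G(D)\subseteq X$.*

*Suppose also that for each compact $\Omega\subseteq W$ there is $c$ with $|f|\le c(1+|x|)$ whenever $(x,\omega)\in C$, $\omega\in\Omega$ and $f\in F(x,\omega)$. Then (b) is equivalent to completeness of all these solutions.*

*Proof.* Assume (a). A trivial solution is not complete and does not escape, so nontrivial solutions exist from every point of $X$ for every input. Theorem 3.6 gives (6). Suppose that $(\xi,\omega)\in D$ and $y\in G(\xi,\omega)\setminus X$. For the constant input $\omega$, the solution that jumps from $\xi$ to $y$ can then neither flow nor jump. It is maximal, contrary to (a).

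Assume (b), and let $\phi$ be a maximal solution from $X$ with bounded domain. All its values lie in $X$. This is clear initially and after jumps. If $t\in I^j$ and $I^j$ is nondegenerate, choose $t_k\to t$ with $(\phi(t_k,j),w(t_k))\in C$ and $w(t_k)$ bounded. A convergent subsequence gives $\phi(t,j)\in\Pi(C)$, as in [1, Lemma 3.2].

Let $T$ and $J$ be the suprema of the two coordinates of $\operatorname{dom}\phi$. Suppose that $(T,J)\in\operatorname{dom}\phi$, and put $\zeta=\phi(T,J)$. If $\zeta\in D_W$, a jump extends $\phi$. Otherwise, (6) and Lemmas 3.5(b) and 3.3 give a $C_W$-valued flow from $\zeta$ for $w(T+\cdot)$. Since $\zeta\in C_W$, the flow constraint also holds at the junction time $T$, so the concatenation is a solution of the same kind. Both cases contradict maximality. Hence $I^J=[t_J,T)$.

Suppose that $|\phi(s_k,J)|\le R$ along some sequence $s_k\uparrow T$. The input is essentially bounded on $[0,T]$, so the speed is almost everywhere at most some $M$ while $|\phi|\le R+1$. If $M(T-s_k)<1$, the solution cannot leave this ball after $s_k$. It is then Lipschitz on $[s_k,T)$ and extends to a solution at $T$, again contradicting maximality. Thus $\phi$ escapes in finite time.

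Under the growth bound, Grönwall's inequality excludes escape. ∎

**Remark 3.2.** Completeness here allows infinitely many jumps in finite time. If the sets and the graphs of the maps are semialgebraic with rational coefficients, then (b) is a first-order sentence over the reals. Property (a) is then decidable by Tarski's theorem.

**Remark 3.3.** The check at the junction time is needed. Take $W=\{0,1\}$, $C=\mathbb R\times\{0\}$, $D=\emptyset$ and $F\equiv\{0\}$, and let $w$ be the indicator of $\{1\}$. Every shift of $w$ satisfies VC-e from every state, but maximal e-solutions have domain $[0,1]\times\{0\}$. The single-input statement [1, Proposition 3.3(i)] therefore needs a further hypothesis for e-solutions. We have not used it.

### 3.4 Examples

The first example concerns boundary points, where [1, Proposition 5.4] does not apply.

**Example 3.1.** Consider $\dot x=-ax-w$ with flow constraint $|x+w|\le c$. Let $D=\emptyset$, $W=[-\delta,\delta]$, $a\ge0$ and $0<\delta<c$. Then $C_W=[-r,r]$ with $r=c-\delta$. By Theorem 3.6, nontrivial solutions exist from all of $C_W$ for all measurable inputs if and only if $ar\ge\delta$.

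Testing regular inputs cannot reveal this threshold, since every right-continuous input has a flow from every $\xi\in C_W$. Indeed, either $|\xi+w(0)|<c$, or $(\xi,w(0))=\pm(r,\delta)$ and the velocity points strictly into $C_W$.

If $\beta=\delta-ar>0$, then for each $\epsilon\in(0,1]$ the polynomial

$$
V(t,x)=(\epsilon-t)(r-x)-\tfrac\beta4(\epsilon-t)^2+\tfrac{\beta\epsilon}8(\epsilon-t)
$$

is an $\epsilon$-obstruction at $\xi=r$. It has $V(0,r)=-\beta\epsilon^2/8$, and $\omega=-\delta$ gives $\dot V\le-\beta\epsilon/8$ on $C_W$. So only a meagre set of measurable inputs admits a flow from $r$.

The second example shows why tangency on an auxiliary set cannot replace HC for arbitrary $\Xi_0$.

**Example 3.2.** Let $\rho(\tau)=\tau^4\sin^2(\pi/\tau)$ and $\rho(0)=0$. On $[1/(k+1),1/k]$, the function $\rho$ increases from zero up to a point $\sigma_k$ and then decreases to zero. Take $x=(\tau,y)$, $W=[-1,1]$, $D=\emptyset$, $\xi=(0,0)$, and

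$$
C=\{0\le\tau\le1,\ |y|\le\rho(\tau)\}\times W,\qquad
F(x,\omega)=\{1\}\times\big(\rho'(\tau)^+[-1,1]+\rho'(\tau)^-\omega\big),
$$

where $s^\pm=\max\{\pm s,0\}$. For any input $w$, set

$$
y(t)=-\int_t^{1/k}\rho'(s)^-w(s)\,ds\ \text{ on }[\sigma_k,\tfrac1k],\qquad
y(t)=\frac{\rho(t)}{\rho(\sigma_k)}\,y(\sigma_k)\ \text{ on }[\tfrac1{k+1},\sigma_k].
$$

Then $|y|\le\rho$ and $(t,y(t))$ is a flow from $\xi$ on $[0,1]$. Hence HC$(\xi;W,C_W)$ holds.

However, no closed $K\subseteq C_W$ satisfies the hypothesis of Lemma 3.5(b) with $\Omega=W$. Otherwise, for large $k$, the viability theorem would give a point $(\sigma_k,y)\in K$ from which both constant inputs $\pm1$ have flows up to $\tau=1/k$. This would force $y+\rho(\sigma_k)=y-\rho(\sigma_k)=0$, which is impossible.

The last example shows that the two conditions in Theorem 3.1(ii) can differ when $W$ is unbounded.

**Example 3.3.** Let $\dot x=1$, $W=\mathbb R$, $C=\{(x,\omega):x|\omega|\le1\}$ and $D=\emptyset$. The origin is interior to $C_\Omega$ for each compact $\Omega$, so every input has a nontrivial ae-solution from it. But $C_W=(-\infty,0]$, so some input has no nontrivial e-solution from it.

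## 4 Restricting the inputs to càdlàg signals

As in [1], let $\mathcal{PC}_W$ be the set of right-continuous maps $\mathbb R_{\ge0}\to W$ with left limits and finitely many discontinuities on bounded intervals. For these inputs the two solution concepts coincide [1, Proposition 4.1(i)]. We show that the restriction has exactly one effect on local existence for all inputs: it replaces $W$ by a neighbourhood of $w(0)$.

**Assumption 4.1.** Every point of $W$ has arbitrarily small compact path-connected neighbourhoods in $W$.

This holds, for example, if $W$ is a finite union of closed convex sets.

**Theorem 4.1.** *Let Assumption 4.1 hold, and let $\xi\in\mathbb R^n$ and $\omega_0\in W$. The following are equivalent.*

*(a) VC-e$(\xi,w)$ holds for every $w\in\mathcal{PC}_W$ with $w(0)=\omega_0$.*

*(b) VC-ae$(\xi,w)$ holds for every continuous $w:\mathbb R_{\ge0}\to W$ with $w(0)=\omega_0$.*

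*(c) HC$(\xi;\Omega,C_\Omega)$ holds for some compact neighbourhood $\Omega$ of $\omega_0$ in $W$.*

*Hence, for any $\Xi_0\subseteq\mathbb R^n$, nontrivial solutions exist for all $\xi\in\Xi_0$ and $w\in\mathcal{PC}_W$ if and only if (c) holds at every $(\xi,\omega_0)\in(\Xi_0\times W)\setminus D$.*

*Proof.* A right-continuous input with $w(0)=\omega_0$ initially stays in $\Omega$, so (c) implies (a) by Lemma 3.3. Clearly (a) implies (b).

Suppose that (c) fails. Choose compact path-connected neighbourhoods $\Omega_1\supseteq\Omega_2\supseteq\cdots$ of $\omega_0$ with diameters tending to zero. For $\epsilon\in(0,1]$, let $N_k(\epsilon)\subseteq\mathcal X_\epsilon(\Omega_k)$ consist of the inputs with no $B$-valued flow from $\xi$ on $[0,\epsilon]$. This set is open by Lemma 3.2 and nonempty by Lemma 3.4(b).

Continuous maps equal to $\omega_0$ near both endpoints are dense in $\mathcal X_\epsilon(\Omega_k)$. To see this, approximate by an $\Omega_k$-valued step function with first and last value $\omega_0$. Then join consecutive values by paths in $\Omega_k$, traversed in very short times.

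Set $\epsilon_1=1$. Given $\epsilon_k$, choose such a continuous map $u_k\in N_k(\epsilon_k)$. Then choose $\epsilon_{k+1}\in(0,\epsilon_k/2)$ so small that:

- $u_k=\omega_0$ on $[0,\epsilon_{k+1}]$;
- every element of $\mathcal X_{\epsilon_k}(\Omega_k)$ that agrees with $u_k$ on $[\epsilon_{k+1},\epsilon_k]$ lies in $N_k(\epsilon_k)$.

Define $w=u_k$ on $[\epsilon_{k+1},\epsilon_k]$, and $w=\omega_0$ at $0$ and on $[1,\infty)$. The pieces match, and $w$ is continuous at $0$ because $\operatorname{diam}\Omega_k\to0$. Its restriction to $[0,\epsilon_k]$ is $\Omega_k$-valued, so it lies in $N_k(\epsilon_k)$ for every $k$. Any flow for $w$ from $\xi$ would be defined and $B$-valued on some $[0,\epsilon_k]$. Hence there is none, and (b) fails.

The last assertion follows from (E1). ∎

We can now express the trajectory-dependent hypothesis of [1, Proposition 4.1(iii)] in terms of the data. It forces the flow set to be locally independent of the input outside the jump set.

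**Theorem 4.2.** *Let Assumption 4.1 hold and let $D$ be closed. A nontrivial solution exists for all $\xi$ and all $w\in\mathcal{PC}_W$ with $(\xi,w(0))\in C\cup D$ if and only if every $(\xi,\omega_0)\in C\setminus D$ has both of the following properties.*

*(a) There are neighbourhoods $U$ of $\xi$ and $\Omega$ of $\omega_0$ in $W$ such that $C_\omega\cap U=C_{\omega_0}\cap U$ for all $\omega\in\Omega$.*

*(b) $F(\xi,\omega_0)\cap T_{C_{\omega_0}}(\xi)\ne\emptyset$.*

*Proof.* By (E1) and Theorem 4.1, the existence property is equivalent to Theorem 4.1(c) holding at every point of $C\setminus D$.

Assume this, and fix $(\xi,\omega_0)\in C\setminus D$. Choose an open $U\ni\xi$ and a compact path-connected neighbourhood $\Omega$ of $\omega_0$ such that $U\times\Omega$ misses $D$. For $x\in U$, the set $\{\omega\in\Omega:(x,\omega)\in C\}$ is closed. It is also open in $\Omega$: at each of its points $\omega$, Theorem 4.1(c) and Lemma 3.5(a) give $x\in C_{\Omega'}$ for some neighbourhood $\Omega'$ of $\omega$. By connectedness the set is empty or equals $\Omega$, which proves (a). The viability theorem, applied to the constant input $\omega_0$, gives (b).

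Conversely, assume (a) and (b) throughout $C\setminus D$, and fix $(\xi,\omega_0)$ in this set. Shrink the neighbourhoods in (a) so that $U$ is open, $\Omega$ is compact and $U\times\Omega$ misses $D$. Then $C_\Omega\cap U=C_\omega\cap U$ for all $\omega\in\Omega$. By (b), $F(x,\omega)\cap T_{C_\Omega}(x)\ne\emptyset$ for all $x\in C_\Omega\cap U$ and $\omega\in\Omega$. Lemma 3.5(b) gives Theorem 4.1(c). ∎

## 5 Conclusions

Under the Standing Assumption, the existence of nontrivial e-solutions and ae-solutions has an exact trajectory-independent description, even when a measurable input enters the flow set. For closed jump sets, existence for all inputs from all of $\Pi(C\cup D)$ is governed by tangency to $C_W$ outside $D_W$. Together with $G(D)\subseteq\Pi(C\cup D)$, the same condition characterizes completeness up to finite escape. We have not addressed the exclusion of Zeno solutions, or an exact completeness criterion for one fixed measurable input.
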